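# Counting classes of reactive Nash equilibria with longer memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Reactive-$n$ strategies respond to the opponent's last $n$ actions. For $n=1$, Lesigang, Hilbe and Glynatsi showed that the symmetric Nash equilibria of an undiscounted repeated additive game with $m$ actions fall into at most $2^m-1$ convex classes, one for each support. We determine how far such a classification can be extended to longer memory. We consider symmetric additive games in which costs vary less than benefits, including every donation game with $b>c>0$. For each such game, the least number of convex sets whose union is the set of reactive-$n$ equilibria is $2^{\Theta(m^n)}$ as $n$ grows. For fixed $n\ge2$ and growing $m$, it is $2^{\Theta(m^{n+1})}$. In both regimes the exponent is proportional to the dimension of the strategy space. The lower bounds come from explicit cubes of strategies in which the vertices are equilibria and no other point is. It also follows that supports no longer determine convex classes when $n\ge 2$ and $m$ is large, and that deciding whether an equilibrium satisfies given linear constraints is NP-complete in the donation game when $n$ is part of the input.

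**keywords:** iterated game, reactive strategies, additive games, bounded memory, lower bounds

## 1 Introduction

Direct reciprocity is commonly modelled by repeated games in which players remember only a few past rounds. Among the simplest such rules are the reactive strategies, which respond to the opponent's last action [1]. Their natural extension, the reactive-$n$ strategies, respond to the opponent's last $n$ actions [2]. A basic task is to list the strategies that form symmetric Nash equilibria. How long does such a list have to be?

Earlier work gives reasons to hope that it is short. Baklanov [3] characterised the equilibria among stochastic reactive-1 strategies in two-action games. Glynatsi *et al.* [2] showed that a reactive-$n$ strategy only has to be tested against deterministic strategies that condition on their own past actions. For $n=2$ and $n=3$, they described the fully cooperative equilibria of the donation game by a single system of linear conditions. In additive games, the deviations to be tested need one round less of memory [4].

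The closest work is by Lesigang, Hilbe and Glynatsi [5]. They classified all reactive-1 equilibria of any additive game with $m$ actions. Each non-empty set $S$ of actions gives one system of linear conditions, which describes the equilibria that keep to $S$ when playing against themselves. The case of full support gives the equalizers [6, 7]. They ask whether the payoff representation behind this result has analogues for richer strategy classes.

Here we show that linear conditions remain available for every $n$, but that a short list of them does not exist. We assume that the range of costs is smaller than the range of benefits. For any fixed game of this kind, a description of the reactive-$n$ equilibria needs $2^{\Theta(m^n)}$ convex classes. In the donation game, the three classes for $n=1$ thus turn into $2^{\Theta(2^n)}$. With many actions the change occurs at once: the number of classes is $2^{\Theta(m)}$ for $n=1$ and $2^{\Theta(m^3)}$ for $n=2$. These bounds apply to any description by convex sets, however the sets are chosen. We know of no earlier lower bound of this kind.

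The reason is that a strategy with longer memory can avoid an unprofitable sequence of actions in several ways. For instance, it may rule out either the first or the second action of the sequence. The average of the two strategies rules out neither. We construct equilibria with a number of independent choices of this type that is proportional to the number of strategy parameters.

Several ingredients are known. Our upper bound uses the standard duality between maximum cycle means [8] and potentials, applied to de Bruijn graphs, which are a familiar tool for bounded recall [9]. Bounding the size of a convex description through midpoints is also standard [10]. That independent randomisation under limited recall can cause computational hardness goes back to Koller and Megiddo [11]. Finally, our construction for long memory borrows a marker pattern from synchronisation codes [12, 13]. The new part is the construction of the equilibria.

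## 2 Model

### 2.1 Game setup

Two players repeatedly choose from the same set $A$ of $m\ge2$ actions. The game is symmetric and additive: a player who chooses $a$ against $a'$ receives $b(a')-c(a)$. We call $b$ the benefit and $c$ the cost of an action. Our lower bounds assume
$$\max c-\min c<\max b-\min b. \tag{$*$}$$
This condition says that some reactive-1 equalizer is completely mixed, meaning that it always gives every action positive probability. It holds in the donation game whenever $b>c>0$.

Under $(*)$ we shift and rescale payoffs so that $\min b=0$ and $\max b=1$. We name two actions $0$ and $1$ such that $b(0)=0$ and $b(1)=1$. We set
$$\eta=\tfrac12\,(1-\max c+\min c),\qquad v=\eta-\min c,\qquad q(a)=v+c(a).$$
Then $0<\eta\le\frac12$ and $\eta\le q(a)\le1-\eta$ for all $a$. A player who answers each action $a$ with expected benefit $q(a)$ holds the opponent to the payoff $v$.

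A *history* is a word $w=w_1\cdots w_n\in A^n$, where $w_n$ is the most recent action. A *reactive-$n$ strategy* $p$ plays $a$ with probability $p_w(a)$ when the opponent's history is $w$. In the first $n$ rounds it plays a fixed word, its *opening*. The space of vectors $p$ has dimension $m^n(m-1)$.

### 2.2 Calculation of payoffs

The payoff $\pi(\sigma,p)$ of an arbitrary strategy $\sigma$ against $p$ is the upper limit of its expected average payoff. Define
$$B_p(w)=\sum_{a\in A}p_w(a)\,b(a),\qquad r_p(w)=B_p(w)-c(w_n).$$
Let $a_t$ be the action of the focal player, who uses $\sigma$, and let $W_t=a_{t-n+1}\cdots a_t$. Her expected benefit in round $t+1$ is $\mathbb E\,B_p(W_t)$. Hence
$$\pi(\sigma,p)=\limsup_{T\to\infty}\frac1T\sum_{t=n}^{T}\mathbb E\,r_p(W_t). \tag{1}$$

If both players use $p$ with the same opening, their pair of histories is a finite Markov chain. Let $\mu(w)$ be the expected long-run frequency of $w$ as the focal player's history. The *support* of $p$ is $S=\{w:\mu(w)>0\}$.

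A state has positive frequency exactly if it lies in a closed communicating class that is reachable from the initial state. So $S$ depends only on the opening and on which entries of $p$ are positive. Moreover, if the focal player can reach the history $w$ from every state, then $w\in S$ for every opening.

### 2.3 Symmetric Nash equilibria and their classes

A strategy $p$ with a given opening is an *equilibrium* if $\pi(p,p)\ge\pi(\sigma,p)$ for all strategies $\sigma$. Let $\mathcal N_n$ be the set of reactive-$n$ strategies that are equilibria for some opening. We write $\chi_n$ for the least number of convex sets whose union is $\mathcal N_n$.

A system of linear equalities and inequalities defines a convex set, even if it uses auxiliary variables. Any classification by such systems therefore has at least $\chi_n$ cases.

In this notation, the main theorem of [5] reads as follows. We have $p\in\mathcal N_1$ if and only if there is a non-empty $S\subseteq A$ such that, for every $a\in S$, the distribution $p_a$ is concentrated on $S$ and $r_p(a)=\max_{a'}r_p(a')$. Thus $\chi_1\le2^m-1$.

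An *equilibrium cube of dimension $d$* is an affine map $\theta\mapsto p^\theta$ from $[0,1]^d$ to the reactive-$n$ strategies with two properties:

1. If $\theta\in\{0,1\}^d$, then $p^\theta$ is an equilibrium for every opening.
2. For all other $\theta$, it is an equilibrium for no opening.

Such a map is injective. Otherwise we could move from a suitable vertex into the cube without changing the strategy.

## 3 Results

### 3.1 The number of equilibrium classes

Our main result is the following theorem.

**Theorem 3.1.** *Consider a symmetric additive game with $m$ actions that satisfies $(*)$, and let $K=\lceil1/\eta\rceil^2+1$. The reactive-$n$ strategies contain an equilibrium cube of dimension*

- *(a) $d=m-2$, if $n=1$;*
- *(b) $d=\lfloor (m-2)/5\rfloor^{\,n+1}$, if $n\ge2$ and $m\ge7$;*
- *(c) $d=m^{\,n-18K}$, if $n\ge18K$.*

*In each case,*
$$2^{d}\le\chi_n\le m^n\,2^{m^{n+1}}.$$

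Part (a) shows that the $2^m-1$ classes of [5] are optimal up to a factor of four. Part (b) gives $\log\chi_n=\Theta(m^{n+1})$ for fixed $n\ge2$ and large $m$, with constants that depend only on $n$. Part (c) gives $\log\chi_n=\Theta(m^n)$ for a fixed game and large $n$, including games with two actions. In both regimes, $\log\chi_n$ is proportional to the dimension of the strategy space. For $n=1$ it is only of the order of the square root of that dimension.

Some assumption on the game is needed. In a donation game with $0<b<c$, self-payoffs are at most zero, while unconditional defection earns at least zero. Hence $\mathcal N_n$ consists of the strategies against which no deviation earns a positive payoff, played with an opening of defections. By Lemma 3.2 below this set is convex, so $\chi_n=1$ for all $n$.

*Proof of Theorem 3.1.* We proceed in three steps. The lemmas are proved in the **Appendix**.

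**1. The upper bound.** We regard each history $w$ as an edge from $w^-=w_1\cdots w_{n-1}$ to $w^+=w_2\cdots w_n$. This gives the de Bruijn graph on $A^{n-1}$. Let $V(p)$ be the largest average of $r_p$ along a cycle of this graph.

**Lemma 3.2.** *The best response payoff against $p$ is $V(p)$. A strategy $p$ with support $S$ is an equilibrium if and only if there are $g\in\mathbb R$ and $h:A^{n-1}\to\mathbb R$ such that*
$$r_p(w)+h(w^+)-h(w^-)\le g\quad\text{for all }w,\text{ with equality for }w\in S. \tag{2}$$

Fix an opening and the set of positive entries of $p$. There are at most $m^n2^{m^{n+1}}$ choices, and each determines $S$. For each choice, the conditions on $(p,g,h)$ are linear, so the corresponding equilibria form a convex set. This proves the upper bound.

**2. A test for equilibria.** Our strategies are equalizers that pay too little after certain histories. We say that $\lambda:A^n\to[0,\infty)$ is a *penalty* for $p$ if $\lambda(0^n)=0$ and the sums
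$$\sum_{t=n}^T\bigl(B_p(W_t)+\lambda(W_t)-q(a_t)\bigr) \tag{3}$$
are bounded, uniformly over $T$ and over all action sequences.

**Lemma 3.3.** *If $\lambda$ is a penalty for $p$, then $p$ is an equilibrium if and only if $\lambda$ vanishes on its support.*

Such strategies are easy to obtain. Let $\varepsilon=\eta/(2m)$. Prescribe probabilities $p_w(a)\in[0,\varepsilon]$ for $a\ne0,1$, and values $\lambda(w)\in[0,\eta/4]$ with $\lambda(0^n)=0$. Then set
$$p_w(1)=q(w_n)-\lambda(w)-\sum_{a\ne0,1}p_w(a)\,b(a), \tag{4}$$
and give the remaining probability to action $0$. We have $p_w(1)\ge\eta/4$ and $p_w(0)\ge\eta/2$. Every term of (3) vanishes, and $p$ depends affinely on the prescribed values.

**3. The cubes.** For part (a), we use one coordinate $\theta_a$ for each action $a\ne0,1$. We prescribe $p_w(a)=\theta_a\varepsilon$ for all $w$, together with $\lambda(a)=(1-\theta_a)\eta/4$ and $\lambda(0)=\lambda(1)=0$. Action $a$ is in the support exactly if $\theta_a>0$. By Lemma 3.3, we obtain an equilibrium exactly if every $\theta_a$ is $0$ or $1$.

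For part (b), we use a checksum to make two consecutive histories carry the same $n$ symbols of information. For each value of this information and each of many actions, the strategy chooses after which of the two histories that action is ruled out.

**Lemma 3.4.** *In case (b), there is an affine family $p^\theta$, $\theta\in[0,1]^d$, with a common penalty $\lambda$. For every opening, $\lambda$ vanishes on the support of $p^\theta$ if and only if $\theta$ is a vertex.*

Part (c) is harder because there may be only two actions. Ruling out an action then changes the opponent's payoff, and the difference must be repaid in other rounds. In addition, a constant fraction of all histories has to occur in play, although the history $1^n$ must not.

**Lemma 3.5.** *In case (c), there is an affine family $p^\theta$, $\theta\in[0,1]^d$, with the following properties.*

1. *The function that equals $q(1)/2$ at $1^n$ and zero elsewhere is a penalty for every $p^\theta$.*
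2. *If $\theta$ is a vertex, then $1^n$ is outside the support for every opening.*
3. *If $\theta$ is not a vertex, then the focal player can reach $1^n$ from every state.*
4. *For $\theta\in\{0,\frac12,1\}^d$, the entries of $p^\theta$ lie in a finite set that depends only on the game. For a fixed game with rational payoffs, the family is rational and computable in time polynomial in $m^n$.*

By Lemma 3.3, these families are equilibrium cubes. The midpoint of two distinct vertices is not a vertex. Hence a convex subset of $\mathcal N_n$ contains at most one of the $2^d$ vertices, and $\chi_n\ge2^d$. ∎

### 3.2 Limits on other descriptions

For $n=1$, one convex class suffices for each support. For longer memory, most of the growth already occurs within a single support.

**Proposition 3.6.** *In case (b), fix an opening. There is a set $S\subseteq A^n$ such that at least $2^{d-m^n}$ convex subsets of $\mathcal N_n$ are needed to cover the equilibria with support $S$. For fixed $n\ge2$ and large $m$, this number is $2^{\Omega(m^{n+1})}$.*

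*Proof.* There are at most $2^{m^n}$ supports, so one is shared by at least $2^{d-m^n}$ vertices of the cube. ∎

In simulations, strategies are assigned to equilibrium classes up to some tolerance [5]. A small fixed tolerance in the strategy entries does not remove the lower bound.

**Proposition 3.7.** *For each game satisfying $(*)$ there is a $\delta>0$ such that the following holds for all $n\ge18K$. Suppose a family of convex sets covers $\mathcal N_n$, and each of their points is within $\delta$ of an element of $\mathcal N_n$ in the maximum norm. Then the family has at least $2^{m^{n-18K}}$ members.*

*Proof.* Let $p$ be the midpoint of two distinct vertices from Lemma 3.5. By property 4, we can choose $\delta<\eta/(4m)$ below all positive entries of all such $p$, independently of $n$.

Let $p'$ be a strategy within $\delta$ of $p$. Each positive entry of $p$ is positive in $p'$. By property 3, the support of $p'$ contains $1^n$ for every opening. If $p'$ were an equilibrium, (2) would give $r_{p'}(1^n)=g\ge r_{p'}(0^n)$. However, property 1 applied to constant sequences gives $r_p(0^n)=v$ and $r_p(1^n)\le v-\eta/2$. Therefore
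$$r_{p'}(1^n)\le v-\eta/2+m\delta<v-m\delta\le r_{p'}(0^n).$$
So no member of the family contains $p$, and none contains two vertices. ∎

One might still hope to search the equilibria efficiently without listing the classes.

**Proposition 3.8.** *Fix a game with rational payoffs that satisfies $(*)$. The following problem is NP-complete. The input is $n$ and a system of rational linear inequalities in the $m^{n+1}$ entries of $p$, with all coefficients written out. The question is whether some $p\in\mathcal N_n$ satisfies the system.*

*Proof.* For membership in NP, guess the opening and the positive entries. Compute $S$ from the transition graph on $m^{2n}$ states, and check the resulting linear system together with (2).

For hardness, take a 3-SAT formula. Choose the least $n\ge18K$ for which $m^{n-18K}$ is at least the number of variables. Then $m^{n+1}$ is linear in that number. Because $\theta\mapsto p^\theta$ is injective and affine, we can express membership in the cube, and any linear condition on $\theta$, by linear conditions on $p$ in polynomial time. Add one inequality per clause, such as $\theta_1+\theta_2+(1-\theta_3)\ge1$. The equilibria that satisfy these conditions correspond to the satisfying assignments. ∎

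The input here is already at least as long as a strategy. Thus the hardness is additional to the exponential number of strategy parameters.

### 3.3 An example in the three-action donation game

The mechanism can be seen with $n=2$ in the game studied in [5]. The actions $C$, $M$ and $D$ have benefits $3$, $2$ and $0$, and costs $1$, $\frac12$ and $0$. We do not rescale these payoffs. Consider the strategies $p$ and $p'$ below, whose entries are the probabilities of $(C,M,D)$.

| Opponent's history | $p$ | $p'$ |
|---|---|---|
| $DC$ | $(\frac12,\frac14,\frac14)$ | $(\frac23,0,\frac13)$ |
| $CD$ | $(\frac13,0,\frac23)$ | $(\frac16,\frac14,\frac7{12})$ |
| $CC$, $MC$ | $(\frac23,0,\frac13)$ | $(\frac23,0,\frac13)$ |
| $CM$, $DM$ | $(\frac12,0,\frac12)$ | $(\frac12,0,\frac12)$ |
| $MD$, $DD$, $MM$ | $(\frac13,0,\frac23)$ | $(\frac13,0,\frac23)$ |

For both strategies, $r(w)=1$ at every history except $MM$, where $r=\frac12$. Neither strategy plays $M$ twice in a row after the opening, since neither $DC$ nor $CD$ can be the history in two consecutive rounds. So both are equilibria with payoff $1$. They have the same support, which consists of all histories except $MM$.

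Any proper mixture of $p$ and $p'$ can answer the sequence $DCD$ with $MM$. It therefore earns less than $1$ against itself, while unconditional defection still earns $1$. Thus the equilibria with this support do not form a convex set.

## 4 Discussion

The classification of reactive-1 equilibria in [5] has two useful features: its conditions are linear, and it has one case per support. The first feature extends to every memory length, and the second fails at $n=2$. Under $(*)$, in both regimes we studied, treating every pattern of zero entries separately is optimal up to a constant factor in the exponent.

Integer variables do not avoid this. If a set contains $N$ points whose pairwise midpoints all lie outside it, then any mixed-integer convex formulation of the set needs at least $\lceil\log_2N\rceil$ integer variables [10]. For $\mathcal N_n$, this number is at least the dimension $d$ in Theorem 3.1. These results give a reason to study selected equilibria, such as the fully cooperative ones [2], when memory is long.

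Our results have limits. We have not optimised the constants in part (c). For the donation game with $b/c=3$, it applies from $n=180$ onwards. We have not determined the growth of $\chi_n$ for general games that violate $(*)$. Proposition 3.7 concerns distances between strategies and says nothing about approximate equilibria, as the payoff loss at a midpoint can be very small. Finally, the equilibria we construct have many alternative best responses, and we do not know how often social learning would visit them.

## Appendix

**Proof of Lemma 3.2.** Suppose $(g,h)$ satisfies the inequalities in (2), with slack $s(w)\ge0$. The terms involving $h$ telescope in (1). Hence every strategy earns at most $g$ against $p$, and
$$\pi(p,p)=g-\sum_w\mu(w)s(w). \tag{5}$$
If the slack vanishes on $S$, then $p$ is an equilibrium.

Now let $g=V(p)$. No cycle has positive total weight under $r_p-g$. So the largest weight $h(x)$ of a possibly empty walk starting at $x$ is finite, and $(g,h)$ satisfies the inequalities in (2). A player who repeats an optimal cycle earns $g$, so $g$ is the best response payoff. If $p$ is an equilibrium, (5) forces the slack to vanish on $S$. ∎

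**Proof of Lemma 3.3.** The difference between $r_p(W_t)$ and $v-\lambda(W_t)$ is the $t$-th term of (3). By (1), no strategy earns more than $v$, and always playing $0$ earns exactly $v$. The self-payoff is $v-\sum_w\mu(w)\lambda(w)$. ∎

**Proof of Lemma 3.4.** Let $\ell=\lfloor(m-2)/5\rfloor$. Choose five disjoint sets $X,Y,Y',E,Z\subseteq A\setminus\{0,1\}$ of size $\ell$. Denote their elements by $x_j,y_j,y'_j,e_j,z_j$, with indices in $\mathbb Z/\ell$. For $i=(i_1,\dots,i_n)\in(\mathbb Z/\ell)^n$, define a word of length $n+1$,
$$\gamma(i)=y_{i_1}\cdots y_{i_{n-1}}\;e_{i_1+\dots+i_n}\;y'_{i_n}.$$
Its first $n$ letters determine $i$, and so do its last $n$ letters.

A history has *type 1* if it lies in $Y^{n-1}E$. For $2\le s\le n$, it has *type $s$* if it lies in $Y^{n-s}E\,Y'\,0^{s-2}$. Other histories have no type.

We use coordinates $\theta_{i,j}$ with $i\in(\mathbb Z/\ell)^n$ and $j\in\mathbb Z/\ell$. After the history $w$, we prescribe the following probabilities.

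- Each action in $X$ has probability $\varepsilon$.
- If $w_n=x_j$, then $y_j$ has probability $\varepsilon$.
- If $w_{n-1}=x_j$, then $y'_j$ has probability $\varepsilon$.
- If $w=x_{i_1}\cdots x_{i_n}$, then $e_{i_1+\dots+i_n}$ has probability $\varepsilon$.
- Action $z_j$ has probability $\theta_{i,j}\,\varepsilon$ if $w$ consists of the first $n$ letters of $\gamma(i)$. It has probability $(1-\theta_{i,j})\varepsilon$ if $w$ consists of the last $n$ letters of $\gamma(i)$, and probability $\varepsilon$ if $w$ has type at least 3.

All remaining probabilities of actions other than $0$ and $1$ are zero. Let $\lambda=\eta/4$ on the histories $z_j^{\,n}$, and $\lambda=0$ elsewhere. Equation (4) completes this to an affine family with penalty $\lambda$.

Suppose the focal player plays $z_j$ in $n$ consecutive rounds after round $3n$. Then $n$ consecutive histories of the opponent have a type. A history of type $s$ contains exactly one letter from $E$, in position $s$ from the right. So if $s<n$, the next history can only have type $s+1$. If $s=n$, the next history begins with a letter from $Y'$ and has no type. The types must therefore be $1,\dots,n$, in this order.

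The first two of these histories together form a word in $Y^{n-1}E\,Y'$. When the opponent played its letter from $E$, the focal player's history was some $x_{i_1}\cdots x_{i_n}$. By the rules for $Y$, $E$ and $Y'$, the word is then $\gamma(i)$. Since $z_j$ was played after both histories, $0<\theta_{i,j}<1$. Thus at a vertex no history $z_j^{\,n}$ is in the support.

Conversely, let $0<\theta_{i,j}<1$. From any state, the following play has positive probability for a suitable round $t$. The focal player plays $x_{i_1}\cdots x_{i_n}$ in rounds $t-n,\dots,t-1$, and $0$ in round $t$. The opponent plays $\gamma(i)\,0^{n-2}$ in rounds $t-n+1,\dots,t+n-1$. The focal player plays $z_j$ in rounds $t+1,\dots,t+n$. Hence $z_j^{\,n}$ is in the support for every opening. ∎

**Proof of Lemma 3.5.** Let $k=\lceil1/\eta\rceil\ge2$, so that $K=k^2+1$. Set
$$G=n-3K,\qquad L=n-6K,\qquad R=n-18K.$$
For each $y\in(0,1)$, fix a completely mixed action $\xi(y)$ with expected benefit $y$. We choose it rational whenever $y$ and the payoffs are rational.

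*Marker words.* Number the letters of a word of length $K$ by the offsets $0,\dots,k^2$. The word is a *beat* if it has action $0$ at the offsets $0,\dots,k-1$ and action $1$ at the offsets $k,2k,\dots,k^2$. The other $(k-1)^2$ offsets are *open* and may carry any action.

Two beats cannot overlap. Indeed, suppose the second starts $j$ positions after the first, with $1\le j\le k^2$. Then its first $k$ letters cover one of the offsets $k,2k,\dots,k^2$ of the first beat.

The *call* $u$ is the beat with action $0$ at all open offsets. We also need the word $\tau=u\,1^{7K}\,u\,1^K$, which has length $10K$.

*The strategies.* Let $(a_t)$ be the opponent's sequence of actions, extended into the past by 1s. For a set $F\subseteq A^R$, we make three definitions.

- A position $s$ is a *slot* if the last beat that starts at or before $s+K-1$ starts at $s-jK$, for an integer $j$ with $0\le jK\le G$. The start of every beat is a slot. Distinct slots are at least $K$ apart: either they refer to the same beat, or the later slot refers to a beat that starts at least $K$ positions after the earlier slot.
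- A slot $s$ is *selected* if a call starts at $s$, or if no call starts in $[s-L,s-1]$.
- A position $s$ is a *switch with label* $x\in A^R$ if the word $x\tau$ ends at position $s+2K-1$. The second call of $\tau$ then starts at $s$. So $s$ is a selected slot, and $s+K$ is a slot that is not selected. Distinct switches are at least $2K$ apart.

The *active* slots are the selected slots, except that $s$ is replaced by $s+K$ at each switch whose label lies in $F$.

The player replies to position $t$ in round $t+2K$. If $s$ is an active slot, we call her replies to $s,\dots,s+K-1$ a *pulse*. During a pulse she plays a beat. She plays its fixed letters with certainty, and at each open offset she plays $\xi(y_s)$, where
$$y_s=\frac{q(a_s)+\dots+q(a_{s+K-1})-k}{(k-1)^2}. \tag{6}$$
Since $\eta K>k$, the sum of the $q$-values lies strictly between $k$ and $K-k$. Hence $0<y_s<1$. Outside pulses, her reply to position $t$ is $\xi(q(a_t))$.

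The reply to $t$ involves only slots in $(t-K,t]$ and switches in $(t-2K,t]$. The latest action it needs is at position $t+2K-1$. The earliest is no earlier than
$$\min\{t-K+1-G,\;\;t-10K+1-R\}=t+2K+1-n.$$
So this rule is a reactive-$n$ strategy. After the history $1^n$, which contains no beat, it plays $\xi(q(1))$. We replace this one distribution by $\xi(q(1)/2)$ and call the result $p^F$.

For $\theta\in[0,1]^{A^R}$, let $p^\theta$ be the entrywise expectation of $p^F$ when each $x$ belongs to $F$ independently with probability $\theta_x$. Each reply involves at most one switch, so $p^\theta$ is affine in $\theta$. The vertices are the strategies $p^F$, and $d=m^R$.

*Properties 1 and 4.* Consider the strategy before the change at $1^n$. By (6), the expected benefit of a pulse equals the sum of the $q$-values of the positions to which it replies. The same holds for each reply outside a pulse. Pulses are disjoint, so only boundary terms of order $K$ remain in (3). The change at $1^n$ is offset by $\lambda$. This proves property 1 for each $p^F$, and by averaging for $p^\theta$. Property 4 follows from the construction, because $y_s$ takes finitely many values that do not depend on $n$.

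For the other two properties we use the following observations about $p^F$.

**(A)** *From any state, either player can complete a call within $3K$ rounds with positive probability.* She waits until any current pulse has ended, and then begins to play $u$. Outside pulses all actions are possible. If a pulse begins before she has finished, she plays $u$ on that pulse.

**(B)** *Suppose a call starts at $s$ and no other call starts in $(s,t]$, where $s+2K\le t\le s+L$. Then the reply to $t$ is completely mixed.* No slot in $(s,t]$ is selected, so the only one that can be active is $s+K$. Hence no active slot lies in $(t-K,t]$.

*Property 2.* Let both players use $p^F$. Say that a player is *punctual at $t$* if one of her beats starts in $(t-G,t]$. We claim that if one player is punctual at $t\ge2n$, then the other is punctual at $t+4K$.

Let $s_0$ be the start of the first player's last beat at or before $t$. Let $s$ be the last position of the form $s_0+jK$ at or before $t$. Either $s$ is a slot, or a new beat starts in $(t,s+K-1]$. In both cases there is a slot $s'$ in $(t-K,t+K)$.

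Either $s'$ is selected, or a call starts in $[s'-L,s'-1]$, and its start is a selected slot. A switch moves a selected slot forward by at most $K$. So there is an active slot in $(t-K-L,\,t+2K)$. The corresponding pulse is a beat of the other player, and it starts in $(t+K-L,\,t+4K)$. Since $t+K-L=t+4K-G$, the claim follows.

By (A), almost surely some player starts a beat in a round $t_0\ge2n$. She is then punctual at $G\ge8K$ consecutive times. By the claim, applied twice, punctuality at $t$ implies punctuality at $t+8K$. So she is punctual at all $t\ge t_0$, and her opponent at all $t\ge t_0+4K$. A punctual player has played action $0$ within the last $G\le n$ rounds. Hence $1^n$ has frequency zero.

*Property 3.* Let $0<\theta_x<1$, and set $F=\{x':\theta_{x'}>0\}$. Every move that is possible under $p^F$ is possible under $p^\theta$.

Say that a player *idles* if she plays $1$ unless $p^F$ prescribes $0$ with certainty. When an idle player plays $0$ directly after a $1$, she is at the start of a pulse, and so she plays $k$ zeros in a row. A call contains a run of exactly $k-1$ zeros between the 1s at offsets $k$ and $2k$. Hence an idle player never plays a call.

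Call the focal player Alice and her opponent Bob. From any state, we construct a play of positive probability.

By (A), Alice can play a call, starting in some round $s_0$. Let $s=s_0+L$. After this call, she idles up to and including round $s+2K-1$, so she starts no further call in $(s_0,s]$. By (B), Bob's actions are completely mixed in the rounds $s_0+4K,\dots,s+2K-1$. These are $L-2K=R+10K$ rounds, and he uses them to play $x\tau$. Afterwards he idles.

Bob's sequence now has a switch with label $x$ at $s$. From position $s-8K$ onwards, his only calls start at $s-8K$ and at $s$. By (B), Alice's replies to the positions
$$s-6K,\dots,s-1\qquad\text{and}\qquad s+2K,\dots,s+L$$
are completely mixed.

It remains to consider the positions $s,\dots,s+2K-1$. The only slots in $(s-K,s+2K)$ are $s$ and $s+K$. If the label $x$ belongs to the defining set, the first $K$ of these replies lie outside any pulse. If it does not, the last $K$ do. Under $p^\theta$ both cases have positive weight, so all $2K$ replies are completely mixed.

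Alice can therefore reply with action $1$ to every position from $s-6K$ to $s+L$. Where these replies fall into her idle period, this is what idling prescribes. There are $L+6K+1>n$ such positions, so she reaches the history $1^n$. ∎
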